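\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\C{{\mathbb{C}}}
\newcommand\R{{\mathbb{R}}}
\newcommand\T{{\mathbb{T}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\Id{\mathrm{Id}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}
\newcommand\one{{\mathbf{1}}}
\newcommand\CA{{\mathcal{A}}}
\newcommand\CB{{\mathcal{B}}}
\newcommand\CE{{\mathcal{E}}}
\newcommand\CF{{\mathcal{F}}}
\newcommand\CH{{\mathcal{H}}}
\newcommand\CQ{{\mathcal{Q}}}
\newcommand\CU{{\mathcal{U}}}

\begin{document}

\title{Sharp tails for hole radii and the largest hole of Kac polynomials}
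\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Kac polynomial $\sum_{k=0}^n\xi_kx^k$, or its derivative of a fixed order, where the $\xi_k$ are independent real random variables with mean $0$, variance $1$ and uniformly integrable squares. Under a $(2+\ep)$-moment bound, H.~Nguyen and O.~Nguyen proved that the root-free disk around a given point of the unit circle typically has radius of order $1/n$.

We treat all points simultaneously. With probability tending to one, the largest root-free disk centered on the unit circle has radius
$$\frac1n\Big(\frac{4\sqrt2}{e}\sqrt{\log n}+O(\log\log n)\Big).$$
We also determine the tail at a given point. For $C\le R\le c\log n$, the probability that the radius exceeds $R/n$ while no $|\xi_k|$ exceeds $\sqrt n$ is $\exp(-e^2R^2/32+O(R\log R))$, provided that the point is at distance at least $CR^2/n$ from $\pm1$. At $\pm1$ the constant is $e^2/64$.
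\end{abstract}

\maketitle

\section{Introduction}

A polynomial with coefficients $\pm1$ cannot keep its roots away from any part of the unit circle $\T$. Borwein, Erd\'elyi and Littmann \cite{BEL} proved that if its degree $n$ is large, then it has roots in every disk of radius $33\pi n^{-1/2}\log n$ centered on $\T$. This worst-case bound is far above the mean angular spacing $2\pi/n$. One of our aims is to find the correct radius for a typical polynomial.

We study random polynomials
$$f_n(x)=\sum_{k=0}^n a_{k,n}\xi_kx^k$$
with independent real random variables $\xi_k$ and deterministic real weights $a_{k,n}$. The weights $a_{k,n}=1$ give the Kac polynomial. The weights $k(k-1)\cdots(k-\rho+1)$ give its $\rho$-th derivative, up to a factor $x^\rho$ that does not affect the roots near $\T$. For $\zeta\in\T$, define the rescaled \emph{hole radius}
$$r_n(\zeta)=n\cdot\inf\{|x-\zeta|: f_n(x)=0\}.$$

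For the Kac polynomial with iid centered coefficients of variance one, Michelen \cite{M} showed that there is typically a real root within $O(1/n)$ of $1$, as Shepp and Vanderbei \cite{SV} had predicted. H.~Nguyen and O.~Nguyen then found the order of the hole radius at every point.

\begin{theorem}[{\cite[Theorem 1.2]{NN}}]\label{thm:NN}
Fix $\rho$ and let $a_{k,n}=(1+o(1))k(k-1)\cdots(k-\rho+1)$, uniformly in $k$. Suppose that the $\xi_k$ have mean $0$, variance $1$ and bounded moments of order $2+\ep_0$. For each $\ep>0$ there are $c,C>0$ such that, for each $\zeta\in\T$ and all large $n$,
$$\P(r_n(\zeta)>C)\le\ep\qquad\text{and}\qquad\P(r_n(\zeta)<c)\le\ep.$$
\end{theorem}

This theorem concerns one point at a time, and it gives no rate in $\ep$. The local universality and local limit theorems of \cite{TV,DNV,KKM} likewise describe the roots in a bounded number of microscopic windows. Of the two extremes of $r_n$ over the circle, the minimum is understood. For the Kac polynomial it has order $1/n$, by Michelen and Sahasrabudhe \cite{MS} in the Gaussian case and by Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} in the iid sub-Gaussian case.

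How large is the maximum? To answer this we need the tail of $r_n(\zeta)$ down to probabilities of order $1/n$, with the exact constant in the exponent. We obtain it under the following assumptions, which are weaker than those of Theorem \ref{thm:NN}.

\begin{itemize}
\item[(A1)] The $\xi_k$ are independent and real, with mean $0$ and variance $1$, and
$$\lim_{K\to\infty}\sup_k\E\,\xi_k^2\one_{|\xi_k|>K}=0.$$
\item[(A2)] There are constants $\rho\ge0$ and $A\ge1$ such that, for all large $n$,
$$|a_{k,n}|\le An^\rho\quad(0\le k\le n),\qquad |a_{k,n}|\ge k^\rho/A\quad(A\le k\le n).$$
\end{itemize}
Every iid sequence with mean $0$ and variance $1$ satisfies (A1). Put
$$\CE_n=\Big\{\max_{0\le k\le n}|\xi_k|\le\sqrt n\Big\}.$$
By (A1), $\P(\CE_n^c)\le2\sup_k\E\,\xi_k^2\one_{|\xi_k|>\sqrt n}=o(1)$. Our two main results are as follows.

\begin{theorem}[Tail of the hole radius]\label{thm:tail}
Assume {\rm(A1)} and {\rm(A2)}. There are constants $C_0,c_0>0$ such that the following holds whenever $C_0\le R\le c_0\log n$. For $\zeta\in\T$, let $\beta=2$ if $n|\zeta^2-1|\ge3000R^2$, and let $\beta=1$ otherwise. Then for every $\zeta\in\T$,
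\begin{equation}\label{eq:upper}
\text{\rm[Upper bound]}\qquad\P(r_n(\zeta)>R,\ \CE_n)\le\exp\Big(-\frac{\beta e^2}{64}R^2+C_0R\log R\Big).
\end{equation}
If $\beta=2$ or $\zeta=\pm1$, then also
\begin{equation}\label{eq:lower}
\text{\rm[Lower bound]}\qquad\P(r_n(\zeta)>R,\ \CE_n)\ge\exp\Big(-\frac{\beta e^2}{64}R^2-C_0R\log R\Big).
\end{equation}
\end{theorem}

\begin{theorem}[The largest hole]\label{thm:max}
Assume {\rm(A1)} and {\rm(A2)}. There is a constant $C$ such that, with probability $1-o(1)$,
$$\Big|\max_{\zeta\in\T}r_n(\zeta)-\frac{4\sqrt2}{e}\sqrt{\log n}\Big|\le C\log\log n.$$
\end{theorem}

The leading constants depend neither on the laws of the $\xi_k$ nor on the order of the derivative. Theorem \ref{thm:tail} also detects a difference that Theorem \ref{thm:NN} does not see: large holes are much more likely at $\pm1$, while every other fixed root of unity has the same leading exponent as a generic point. We do not determine the sharp constant when $0<n|\zeta^2-1|<3000R^2$.

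The event $\CE_n$ can be dropped from Theorem \ref{thm:tail} when the $\xi_k$ are uniformly sub-Gaussian, for instance random signs. Under a $(2+\ep_0)$-moment bound we have $\P(\CE_n^c)=O(n^{-\ep_0/2})$, so it can be dropped for $R\le c\sqrt{\log n}$. It cannot be dropped in general. Indeed, take the Kac polynomial with $\P(|\xi_0|>x)\ge cx^{-3}$ for large $x$. With probability at least $cn^{-6}/2$ we have $|\xi_0|>n^2$ and $\sum_{k=1}^n|\xi_k|\le2n$, and then $r_n(\zeta)>\frac14\log n$ for all $\zeta$.

Our estimates also give a simple bound for small radii. Together with \eqref{eq:upper}, it yields Theorem \ref{thm:NN} under (A1) and (A2), uniformly in $\zeta$.

\begin{proposition}\label{prop:small}
Assume {\rm(A1)} and {\rm(A2)}. There is a constant $C$ such that
$\P(r_n(\zeta)\le r)\le C(r^{2/3}+n^{-1/4})$ for all $\zeta\in\T$ and $0<r\le1$.
\end{proposition}

The closest analogue of Theorem \ref{thm:tail} that we know concerns the Gaussian entire function. Sodin and Tsirelson \cite{ST} found the order of the logarithm of its hole probability in a disk of radius $r$, and Nishry \cite{N} found the asymptotics $-e^2r^4/4$; see also \cite{GN}. In that model the answer is not universal, since with random signs large holes around the origin are impossible \cite[Theorem 2]{N}. For gaps between the real zeros of Gaussian processes see \cite{ABMO,FM}, and for the largest gaps between eigenvalues of random matrices see \cite{BB}.

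\section{Proof sketch and ingredients}

As in \cite{NN}, we magnify a neighborhood of $\zeta$. A hole of radius $R/n$ becomes a zero-free disk of radius $s\approx R/2$ for a function $g(z)=\int_{-1}^1e^{tz}\,d\mu(t)$, where $\mu$ is a random complex measure. We use the Chebyshev moments $Y_j$ of $\mu$ as coordinates. Their covariance matrix is well conditioned, up to powers of $s$. The $j$-th Taylor coefficient of $g(sw)$ is a combination of $Y_0,\dots,Y_j$ in which $Y_j$ has weight about $(s/2)^j/j!$, and these weights are large until $j\approx es/2$. The hole probability turns out to be roughly the reciprocal of their product when the $Y_j$ are real, and its square when they are complex. This product is the analogue of the one in Nishry's formula \cite{N}.

For the upper bound, we use that a zero-free function has an analytic logarithm. We round the first $es/2$ Taylor coefficients of the logarithm, which leaves only $e^{O(s\log s)}$ possibilities. Each possibility confines the $Y_j$ to a parallelepiped of small volume. The hole event is thus covered by a few \emph{linear} small ball events, and these can be estimated by characteristic functions in the manner of Esseen \cite{E}.

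For the lower bound, we make one term of an expansion dominate the others, as in \cite{ST,N}. The choice of this term is the main point. We take $z^{-m}I_m(z)$, where $I_m$ is the modified Bessel function and $m\approx es/2$. This produces a parallelepiped near the origin which forces a hole, and whose volume matches the upper bound. To estimate its probability with only two moments, we condition on the large $\xi_k$ and apply a smoothed local limit theorem to the others.

Theorem \ref{thm:max} then follows from a union bound and a second moment argument over a net of the circle. Local limit theorems over such nets were used for the minimum modulus of random polynomials in \cite{K,CN}. Here the relevant scales are $n^{-o(1)}$, so no Diophantine condition is needed, and Parseval's identity shows that most pairs of points are nearly independent.

\vspace{3mm}
{\bf Notations.} The letters $C,c$ denote positive constants that may change from line to line. They depend only on the data in (A1) and (A2), as do the constants implicit in $O(\cdot)$ and $\ll$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Indices of vectors and matrices start at $0$. For a random vector in $\C^d$, $\Cov$ means its covariance matrix as a vector in $\R^{2d}$. The centered Gaussian density with covariance $\Gamma$ is $\varphi_\Gamma$. The Chebyshev polynomials are given by $T_j(\cos\phi)=\cos j\phi$, and we put $\nu_0=1$ and $\nu_j=2$ for $j\ge1$.

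\section{Proof of Theorem \ref{thm:tail}: upper bound}\label{sec:upper}

\subsection{The setup}
Dividing $f_n$ by $An^\rho$, we may assume that the weights $a_k=a_{k,n}$ satisfy
\begin{equation}\label{eq:weights}
|a_k|\le1\quad(0\le k\le n),\qquad|a_k|\ge A^{-2}(k/n)^\rho\quad(A\le k\le n).
\end{equation}
By (A1), we can fix $K\ge1$ such that
\begin{equation}\label{eq:K}
\E\,\xi_k^2\one_{|\xi_k|>K}\le1/10\quad\text{for all }k.
\end{equation}
Throughout, $s$ is a parameter with $s_0\le s\le c_1\log n$, where $s_0$ is a large constant and $c_1$ is a small constant, both chosen last. In particular $n$ is large, and each factor $e^{Cs}$ below is at most a small power of $n$.

Let $t_k=2k/n-1\in[-1,1]$ and
$$g_\zeta(z)=n^{-1/2}e^{-z}f_n(\zeta e^{2z/n})=n^{-1/2}\sum_{k=0}^na_k\xi_k\zeta^ke^{t_kz}.$$
Let $\CH_\zeta$ be the event that $g_\zeta$ has no zero in $\{|z|\le s\}$. For $|w|\le1/2$, both $|e^w-1|$ and $|\log(1+w)|$ are at most $|w|+|w|^2$. Since $4s^2\le n$, it follows that
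\begin{equation}\label{eq:convert}
\{r_n(\zeta)>2s+1\}\subset\CH_\zeta\subset\{r_n(\zeta)>2s-1\}.
\end{equation}
Set
$$m=\lceil es/2\rceil,\qquad d=3m,\qquad S=\sum_{j=0}^{m-1}\log\frac{(s/2)^j}{j!}.$$
By Stirling's formula,
\begin{equation}\label{eq:S}
S=\int_0^{es/2}x\log\frac{es}{2x}\,dx+O(s\log s)=\frac{e^2}{16}s^2+O(s\log s).
\end{equation}
Our coordinates are
$$Y_j=Y_j(\zeta)=n^{-1/2}\sum_{k=0}^na_k\xi_k\zeta^kT_j(t_k)\quad(j\ge0),\qquad Y=(Y_0,\dots,Y_{d-1}).$$
Note that $\E|Y_j|^2\le2$. Call $\zeta$ \emph{separated} if $n|\zeta^2-1|\ge640d^2$. When $|2s-R|\le1$ and $R$ is large, we have $640d^2\le3000R^2$, so every point with $\beta=2$ in Theorem \ref{thm:tail} is separated.

By \eqref{eq:convert} and \eqref{eq:S} with $s=(R-1)/2$, the bound \eqref{eq:upper} reduces to
\begin{equation}\label{eq:upper2}
\P(\CH_\zeta\cap\CE_n)\le e^{-\beta S+Cs\log s},
\end{equation}
with $\beta=1$ for all $\zeta$ and with $\beta=2$ for separated $\zeta$.

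\subsection{Bounding the hole probability}
We use four lemmas, which are proved in the next subsection.

\begin{lemma}[Nondegeneracy]\label{lm:cov}
For every $\zeta\in\T$ we have $\E YY^*\ge s^{-C}\Id$. If $\zeta$ is separated, then $\Cov Y\ge s^{-C}\Id$ on $\R^{2d}$.
\end{lemma}

\begin{lemma}[Growth]\label{lm:growth}
On $\CE_n$, outside an event of probability $O(e^{-s^3/2})$, we have $|g_\zeta(0)|\le s^3$ and $\max_{|z|\le s}|g_\zeta(z)|\le e^{2s}$.
\end{lemma}

\begin{lemma}[Covering]\label{lm:cover}
There is a family $\CU$ of at most $e^{Cs\log s}$ complex $m\times m$ matrices, each of determinant $1$ and norm at most $e^{Cs}$, with the following property. Let $G(w)=\sum_jq_jw^j$ be an entire function with $|G(0)|\le s^3$ and $0<|G(w)|\le e^{2s}$ for $|w|\le1$. Then $q=(q_0,\dots,q_{m-1})$ satisfies $\|Uq\|_\infty\le3s^3$ for some $U\in\CU$.
\end{lemma}

\begin{lemma}[Small balls]\label{lm:ball}
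Let $W=\sum_{k=0}^n\xi_kw_k$, where the $w_k\in\R^D$ are deterministic, $|w_k|\le n^{-1/4}$ and $D\le\log n$. For large $n$,
$$\P(|W|^2\le D)\le e^{D/2}\Big(\det\big(\Id+\tfrac12\Cov W\big)^{-1/2}+e^{-n^{1/3}}\Big).$$
\end{lemma}

\begin{proof}[Proof of \eqref{eq:upper2}]
We have
\begin{equation}\label{eq:mu}
g_\zeta(z)=\sum_{j\ge0}\mu_j\frac{z^j}{j!},\qquad\mu_j=n^{-1/2}\sum_{k=0}^na_k\xi_k\zeta^kt_k^j.
\end{equation}
So $G(w)=g_\zeta(sw)$ has Taylor coefficients $q_j=s^j\mu_j/j!$. Expanding $\cos^j\phi$ shows that $t^j$ is a convex combination of $T_0,\dots,T_j$ in which $T_j$ has weight $\nu_j2^{-j}$. Hence $q=LY'$, where $Y'=(Y_0,\dots,Y_{m-1})$ and $L$ is lower triangular, with entries bounded by $e^s$ and with $\det L\ge e^S$.

For $U\in\CU$, let $H=UL/(3s^3)$ and $W_U=HY'\in\C^m=\R^{2m}$. By Lemmas \ref{lm:growth} and \ref{lm:cover},
\begin{equation}\label{eq:union}
\P(\CH_\zeta\cap\CE_n)\le Ce^{-s^3/2}+\sum_{U\in\CU}\P(|W_U|^2\le m).
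\end{equation}
The coefficient of $\xi_k$ in $W_U$ has norm at most $e^{Cs}n^{-1/2}\le n^{-1/4}$, so Lemma \ref{lm:ball} applies with $D=2m$. Put $Q=\Cov W_U$. Note that $|\det H|\ge e^{S-Cs\log s}$, and that the bounds of Lemma \ref{lm:cov} pass from $Y$ to $Y'$.

As a real linear map, $H$ has determinant $|\det H|^2$. So for separated $\zeta$,
$$\det(\Id+Q/2)\ge\det(Q/2)\ge s^{-Cm}|\det H|^4\ge e^{4S-Cs\log s}.$$

For general $\zeta$, let $Q'=\Cov(iW_U)$, which is orthogonally conjugate to $Q$. The matrix $Q+Q'$ is the real form of the Hermitian matrix $\E W_UW_U^*$, so
$$\det(Q+Q')=(\det\E W_UW_U^*)^2\ge s^{-Cm}|\det H|^4.$$
Positive semidefinite matrices $P,P'$ satisfy $\det(\Id+P+P')\le\det(\Id+P)\det(\Id+P')$. Therefore
$$\det(\Id+Q/2)^2\ge\det\big((Q+Q')/2\big)\ge e^{4S-Cs\log s}.$$

In both cases $\det(\Id+Q/2)^{-1/2}\le e^{-\beta S+Cs\log s}$. The terms $e^{-n^{1/3}}$ and $e^{-s^3/2}$ are smaller than $e^{-2S}$, so \eqref{eq:union} gives \eqref{eq:upper2}.
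\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lm:cov}]
Let $\alpha\in\C^d$ be a unit vector and let $p=\sum_{j<d}\alpha_jT_j$. We need the lower bound $s^{-C}$ for
$$\frac1n\sum_ka_k^2|p(t_k)|^2\qquad\text{and, if $\zeta$ is separated, for}\qquad\frac1n\sum_ka_k^2\big(\Re(\zeta^kp(t_k))\big)^2.$$
Let $t^*$ maximize $|p|$ on $[-1,1]$, and put $p^*=p(t^*)$. By orthogonality,
$$|p^*|^2\ge\frac1\pi\int_0^\pi|p(\cos\phi)|^2d\phi\ge\frac12.$$
Let $\ell=1/(40d^2)$. Take $J=[t^*+\ell,t^*+2\ell]$ if $t^*\le0$, and $J=[t^*-\ell,t^*]$ otherwise. Markov's inequality for polynomials gives $|p'|\le d^2|p^*|$ on $[-1,1]$, so $|p-p^*|\le|p^*|/20$ on $J$. The indices $k$ with $t_k\in J$ form an interval of $N\ge n\ell/4$ integers. They satisfy $k/n\ge\ell/2$, so $|a_k|\ge s^{-C}$ by \eqref{eq:weights}. This proves the first bound.

If $\zeta$ is separated, then $|\zeta^2-1|^{-1}\le n\ell/16\le N/4$. Summing a geometric series gives
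$$\sum_{t_k\in J}\big(\Re(\zeta^kp^*)\big)^2\ge|p^*|^2\Big(\frac N2-\frac1{|\zeta^2-1|}\Big)\ge\frac N4|p^*|^2.$$
By the triangle inequality in $\R^N$, the same sum with $p(t_k)$ in place of $p^*$ is at least $(\frac12-\frac1{20})^2N|p^*|^2$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:growth}]
On $\CE_n$, each of $\pm\Re\mu_j$ and $\pm\Im\mu_j$ equals a sum $\sum_kx_k\xi_k\one_{|\xi_k|\le\sqrt n}$ with deterministic real $|x_k|\le n^{-1/2}$. We have $|\E\,\xi_k\one_{|\xi_k|\le\sqrt n}|\le n^{-1/2}$, and $e^y\le1+y+y^2$ for $|y|\le1$. So the exponential of such a sum has mean at most $(1+2/n)^{n+1}\le e^4$. Hence
$$\P(|\mu_j|>x,\ \CE_n)\le4e^4e^{-x/2}.$$
Thus on $\CE_n$, outside an event of probability $O(e^{-s^3/2})$, we have $|\mu_j|\le(s+j)^3\le s^3e^{3j/s}$ for all $j\ge0$. Then \eqref{eq:mu} gives $|g_\zeta(0)|\le s^3$, and $|g_\zeta(z)|\le s^3\exp(se^{3/s})\le e^{2s}$ for $|z|\le s$.
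\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cover}]
Choose a $(1/m)$-net of the disk $\{|x|\le24s\}$ consisting of $O(s^4)$ points of that disk. For each polynomial $\tilde h(w)=\sum_{j=1}^{m-1}\tilde h_jw^j$ with coefficients in the net, include in $\CU$ the matrix of multiplication by $e^{-\tilde h}$ on power series modulo $w^m$. Include also the identity. Then $|\CU|\le e^{Cs\log s}$, and each matrix is triangular with unit diagonal. On $|w|=1/2$ we have $|\tilde h|\le24s$, so by Cauchy's estimate all entries are bounded by $2^me^{24s}$.

Suppose first that $|q_0|<e^{-10s}$. The function $2s-\log|G|$ is harmonic and nonnegative in the unit disk, and it exceeds $12s$ at the origin. By Harnack's inequality it exceeds $4s$ on $|w|=1/2$. Hence $|q_j|\le2^je^{-2s}\le1$ for $j<m$, and $U=\Id$ works.

Otherwise write $G=q_0e^h$ with $h=\sum_{j\ge1}h_jw^j$ near the closed unit disk. On the unit circle, $12s-\Re h$ is nonnegative and has mean $12s$. Therefore
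$$|h_j|=\Big|\frac1\pi\int_0^{2\pi}\big(12s-\Re h(e^{i\phi})\big)e^{-ij\phi}d\phi\Big|\le24s.$$
Choose $\tilde h$ with $|h_j-\tilde h_j|\le1/m$ for $1\le j<m$, and let $U$ be its matrix. Then $Uq$ consists of the first $m$ Taylor coefficients of
$$q_0\exp\Big(\sum_{j=1}^{m-1}(h_j-\tilde h_j)w^j\Big).$$
This function is bounded by $e|q_0|\le3s^3$ on the unit circle, and so are its coefficients.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:ball}]
By Taylor's formula and \eqref{eq:K},
$$|\E e^{it\xi_k}-1+t^2/2|\le t^2\,\E\min(|t||\xi_k|^3,\xi_k^2)\le t^2(K|t|+1/10).$$
So $|\E e^{it\xi_k}|\le e^{-t^2/4}$ for $|t|\le1/(10K)$. Let $\gamma$ be a standard Gaussian vector in $\R^D$, independent of the $\xi_k$. Then
$$\E e^{-|W|^2/2}=\E e^{i\langle\gamma,W\rangle}\le\E\exp\Big(-\frac14\sum_k\langle\gamma,w_k\rangle^2\Big)+\P\Big(|\gamma|>\frac{n^{1/4}}{10K}\Big).$$
The first term equals $\det(\Id+\frac12\Cov W)^{-1/2}$. The second is at most $e^{-n^{1/3}}$, because
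\begin{equation}\label{eq:gauss}
\P(|\gamma|>x)\le2^{D/2}e^{-x^2/4}.
\end{equation}
Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}: lower bound}\label{sec:lower}

In this section either $\zeta=\pm1$, in which case we put $\beta=1$ and $V=\R^d$, or $\zeta$ is separated, in which case we put $\beta=2$ and $V=\C^d$. In both cases $Y\in V$, and we regard $V$ as a real Euclidean space of dimension $D=\beta d$. By \eqref{eq:convert} and \eqref{eq:S} with $s=(R+1)/2$, it suffices to prove
\begin{equation}\label{eq:lower2}
\P(\CH_\zeta\cap\CE_n)\ge e^{-\beta S-Cs\log s}.
\end{equation}
The proof has three steps.
\begin{enumerate}
\item Expand $g_\zeta$ in functions that are all dominated by one zero-free function.
\item Condition on the large coefficients and define an event that forces a hole.
\item Estimate the conditional probability of this event.
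\end{enumerate}
The two lemmas stated along the way are proved in Section \ref{sec:lemmas2}.

\subsection{A basis with a dominant element}
Let $I_j(z)=\sum_{l\ge0}\frac{(z/2)^{j+2l}}{l!(j+l)!}$ be the modified Bessel function. We use the following classical facts \cite[\S\S10.14, 10.27, 10.29, 10.32, 10.35]{DLMF}, in which $t\in[-1,1]$ and $y\in\R$:
\begin{gather}
e^{tz}=\sum_{j\ge0}\nu_jT_j(t)I_j(z),\qquad I_j(z)=\frac1\pi\int_{-1}^1\frac{e^{tz}T_j(t)}{\sqrt{1-t^2}}\,dt,\label{eq:B1}\\
I_{j-1}(z)-I_{j+1}(z)=\frac{2j}zI_j(z),\qquad\big(z^{-j}I_j(z)\big)'=z^{-j}I_{j+1}(z),\label{eq:B2}\\
|I_j(iy)|\le\min\big(1,|y/2|^j/j!\big).\label{eq:B3}
\end{gather}
By \eqref{eq:B1}, $g_\zeta=\sum_{j\ge0}\nu_jY_jI_j$. Let $\theta=3/5$, and define the entire functions
$$\Phi_j(z)=(s/z)^{m-j}I_m(z)\quad(0\le j<m),\qquad\Phi_j(z)=I_j(z)\quad(j\ge m).$$

\begin{lemma}\label{lm:basis}
{\rm(a)} On $\{|z|\le s\}$ we have $|\Phi_0|\ge e^{-2s}$, $|\Phi_j|\le|\Phi_0|$ for all $j$, and $|\Phi_j|\le\theta^{j-m}|\Phi_0|$ for $j\ge m$.

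{\rm(b)} There is a real lower triangular $d\times d$ matrix $M$ such that $\Phi_j=\sum_{l<d}\nu_lM_{lj}I_l$ for all $j<d$. It satisfies
$$\|M\|\le s^C,\qquad\|M^{-1}\|\le e^{Cs},\qquad\det M\ge e^{-S-Cs\log s}.$$
\end{lemma}

With $u=M^{-1}Y$, we have $g_\zeta=\sum_{j<d}u_j\Phi_j+2\sum_{j\ge d}Y_j\Phi_j$. Let $\mathbf e=(1,0,\dots,0)$. For any $\delta>0$, part (a) gives
\begin{equation}\label{eq:dominate}
\Big|\frac{g_\zeta(z)}{\Phi_0(z)}-\delta\Big|\le d\,\|M^{-1}Y-\delta\mathbf e\|_\infty+2\sum_{j\ge d}\theta^{j-m}|Y_j|\qquad(|z|\le s).
\end{equation}
So $\CH_\zeta$ occurs whenever the right-hand side is less than $\delta$.

\subsection{Conditioning on the large coefficients}
Let $\CF$ be the $\sigma$-field generated by the variables $\xi_k\one_{|\xi_k|>K}$, $0\le k\le n$. Put
$$b_k=\E(\xi_k\mid\CF),\qquad\eta_k=\xi_k-b_k,\qquad\sigma_k^2=\E(\eta_k^2\mid\CF)\le K^2.$$
Given $\CF$, the $\eta_k$ are independent, centered and bounded by $2K$. The pair $(b_k,\sigma_k^2)$ is a function of $\xi_k$, and $\E b_k=0$. By \eqref{eq:K},
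$$\E b_k^2=\E\,\xi_k^2\one_{|\xi_k|>K}+\frac{(\E\,\xi_k\one_{|\xi_k|>K})^2}{\P(|\xi_k|\le K)}\le\frac1{10}+\frac1{90}=\frac19,$$
so $8/9\le\E\sigma_k^2\le1$.

Let $\Lambda_\zeta$ be the covariance of $Y$ on $V$. By Lemma \ref{lm:cov}, $s^{-C}\Id\le\Lambda_\zeta\le2d\,\Id$. Write
$$X_\zeta=\Lambda_\zeta^{-1/2}Y=\sum_k\xi_kv_k.$$
The deterministic vectors $v_k\in V$ satisfy $\sum_kv_kv_k^{\mathsf T}=\Id$ and $|v_k|\le s^Cn^{-1/2}$. Given $\CF$, the vector $X_\zeta$ has mean $\mathbf b_\zeta=\sum_kb_kv_k$ and covariance $\Gamma_\zeta=\sum_k\sigma_k^2v_kv_k^{\mathsf T}$.

Let $\lambda$ be a parameter with
\begin{equation}\label{eq:lambda}
4\le\lambda\le\log s,\qquad\lambda s\le4c_1\log n.
\end{equation}
We will take $\lambda=4$ for \eqref{eq:lower2}, and $\lambda=\log s$ in Section \ref{sec:max}. Call $\zeta$ \emph{good} if
$$\tfrac12\Id\le\Gamma_\zeta\le2\,\Id,\qquad|\mathbf b_\zeta|^2\le\lambda D,\qquad\sum_{j\ge d}\theta^{j-m}|\E(Y_j\mid\CF)|\le\theta^m.$$
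This is an $\CF$-measurable event. We have $\frac89\Id\le\E\Gamma_\zeta\le\Id$. By independence, the Hilbert--Schmidt norm satisfies
$$\E\|\Gamma_\zeta-\E\Gamma_\zeta\|_{\rm HS}^2\le K^4\sum_k|v_k|^4\le s^C/n.$$
Also $\E|\mathbf b_\zeta|^2\le D$, and the sum in the third condition has mean $O(\theta^{2m})$. Markov's inequality now gives
\begin{equation}\label{eq:good}
\P(\zeta\text{ is not good})\le s^C/n+1/\lambda+C\theta^m\le2/\lambda.
\end{equation}

Next, let
$$\CQ_\zeta=\Lambda_\zeta^{-1/2}M\,\big\{u\in V:\|u-\delta\mathbf e\|_\infty\le\delta/(4d)\big\},\qquad\delta=s^{-C_1}.$$
Since $\|\Lambda_\zeta^{-1/2}M\|\le s^C$, we can choose the constant $C_1$ so that $\CQ_\zeta$ lies in the unit ball of $V$. The determinant of $M$ as a real linear map on $V$ is $(\det M)^\beta$. Hence
\begin{equation}\label{eq:vol}
\operatorname{vol}\CQ_\zeta\ge(2d)^{-D/2}(\det M)^\beta\Big(\frac{\delta}{4d}\Big)^D\ge e^{-\beta S-Cs\log s}.
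\end{equation}
Let $\gamma_\zeta$ be a standard Gaussian vector in $V$, independent of everything else. Define the events
\begin{align*}
\CA_\zeta&=\{X_\zeta+n^{-1/4}\gamma_\zeta\in\CQ_\zeta\},\\
\CB_\zeta&=\{|\gamma_\zeta|>n^{1/8}\}\cup\bigcup_{j\ge d}\big\{|Y_j-\E(Y_j\mid\CF)|>(6/5)^{j-m}\big\}.
\end{align*}
Hoeffding's inequality gives $\P(|Y_j-\E(Y_j\mid\CF)|>x\mid\CF)\le4e^{-cx^2}$. Together with \eqref{eq:gauss}, this yields
\begin{equation}\label{eq:bad}
\P(\CB_\zeta\mid\CF)\le e^{-s^3}.
\end{equation}
Suppose that $\zeta$ is good and that $\CA_\zeta\setminus\CB_\zeta$ occurs. Then
$$\|M^{-1}Y-\delta\mathbf e\|_\infty\le\frac\delta{4d}+e^{Cs}n^{-1/8}\le\frac\delta{2d},$$
and
$$\sum_{j\ge d}\theta^{j-m}|Y_j|\le\theta^m+\sum_{j\ge d}(18/25)^{j-m}<\frac\delta4.$$
By \eqref{eq:dominate}, we conclude that
\begin{equation}\label{eq:force}
\{\zeta\text{ is good}\}\cap(\CA_\zeta\setminus\CB_\zeta)\subset\CH_\zeta.
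\end{equation}

\subsection{The probability of $\CA_\zeta$}
The small Gaussian perturbation gives a local limit theorem even when the coefficients are discrete.

\begin{lemma}\label{lm:llt}
Let $\eta_0,\dots,\eta_n$ be independent centered real random variables bounded by $2K$. Let $w_k\in\R^{D'}$, where $D'\le\log n$ and $|w_k|\le n^{-2/5}$. Suppose that the covariance $\Gamma$ of $\sum_k\eta_kw_k$ satisfies $\frac14\Id\le\Gamma\le4\,\Id$, and let $\gamma$ be an independent standard Gaussian vector. For large $n$, the density $\psi$ of $\sum_k\eta_kw_k+n^{-1/4}\gamma$ satisfies
$$\sup_x|\psi(x)-\varphi_\Gamma(x)|\le C^{D'}n^{-2/5}.$$
\end{lemma}

\begin{proof}[Proof of \eqref{eq:lower2}]
Suppose that $\zeta$ is good. For $|x|\le1$,
\begin{equation}\label{eq:density}
\varphi_{\Gamma_\zeta}(x-\mathbf b_\zeta)\ge(4\pi)^{-D/2}e^{-|x-\mathbf b_\zeta|^2}\ge e^{-C\lambda s}.
\end{equation}
Apply Lemma \ref{lm:llt} conditionally on $\CF$. By \eqref{eq:lambda}, its error is at most $n^{-1/5}$ times the right-hand side of \eqref{eq:density}. Using \eqref{eq:vol} and $\lambda\le\log s$, we get
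\begin{equation}\label{eq:PA}
\P(\CA_\zeta\mid\CF)=(1+O(n^{-1/5}))\int_{\CQ_\zeta}\varphi_{\Gamma_\zeta}(x-\mathbf b_\zeta)\,dx\ge e^{-\beta S-Cs\log s}.
\end{equation}
Now take $\lambda=4$. Since $K\le\sqrt n$, the event $\CE_n$ belongs to $\CF$. By \eqref{eq:good}, with probability at least $1/4$ the event $\CE_n$ occurs and $\zeta$ is good. So \eqref{eq:bad}, \eqref{eq:force} and \eqref{eq:PA} give
$$\P(\CH_\zeta\cap\CE_n)\ge\tfrac14\big(e^{-\beta S-Cs\log s}-e^{-s^3}\big).$$
As $S=O(s^2)$, this proves \eqref{eq:lower2}.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas2}

\begin{proof}[Proof of Lemma \ref{lm:basis}]
(a) Fix $z$ with $0<|z|\le s$. We claim that
\begin{equation}\label{eq:ratio}
0<|I_{j+1}(z)|\le\theta|I_j(z)|\qquad\text{for all }j\ge m.
\end{equation}
This holds for large $j$, because $I_j(z)\sim(z/2)^j/j!$ as $j\to\infty$. If $j\ge m$ and the claim holds for $j+1$, then \eqref{eq:B2} gives
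$$|I_j(z)|\ge\Big(\frac{2(j+1)}s-1\Big)|I_{j+1}(z)|\ge(e-1)|I_{j+1}(z)|.$$
Since $e-1>1/\theta$, downward induction proves \eqref{eq:ratio}. For $j\le m$ we have $\Phi_j=(z/s)^j\Phi_0$. The two upper bounds in (a) follow.

By Stirling's formula and the choice of $m$,
\begin{equation}\label{eq:Phi0}
cs^{-1/2}\le\Phi_0(0)=\frac{(s/2)^m}{m!}\le1.
\end{equation}
By \eqref{eq:B2} and \eqref{eq:ratio}, $\Phi_0$ has no zero in $\{|z|\le s\}$, and $|\Phi_0'/\Phi_0|=|I_{m+1}/I_m|\le1$ there. Hence $|\Phi_0(z)|\ge\Phi_0(0)e^{-s}\ge e^{-2s}$.

(b) For $m\le j<d$, the only nonzero entry in column $j$ is $M_{jj}=1/2$. Let $j<m$. Applying $I_l/z=(I_{l-1}-I_{l+1})/(2l)$ a total of $m-j$ times expresses $\Phi_j$ as a real combination of $I_j,\dots,I_{2m-j}$. This defines $M$ and shows that it is lower triangular. Comparing the coefficients of $z^j$ gives
$$\nu_jM_{jj}=\Phi_0(0)\frac{j!}{(s/2)^j}\qquad(j<m).$$
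Thus $\det M=2^{1-d}\Phi_0(0)^me^{-S}$, and the determinant bound follows from \eqref{eq:Phi0}.

To bound the entries, fix $j<m$. By \eqref{eq:B1} and the orthogonality of the $T_l$,
$$\Phi_j(iy)=\int_{-1}^1e^{iyt}F(t)\,dt,\qquad M_{lj}=\int_{-1}^1T_l(t)F(t)\,dt,\qquad\text{where }F(t)=\sum_{l<d}\frac{\nu_lM_{lj}T_l(t)}{\pi\sqrt{1-t^2}}.$$
By \eqref{eq:B3} and \eqref{eq:Phi0}, we have $|\Phi_j(iy)|\le1$ for $|y|\le s$, and $|\Phi_j(iy)|\le s/|y|$ for $|y|>s$. So the Fourier transform of the integrable function $F$ has squared $L^2$ norm at most $4s$. By Plancherel's theorem, $F\in L^2$ and $\|F\|_2^2\le s$. Hence $|M_{lj}|\le\sqrt{2s}$, and $\|M\|\le s^C$.

Finally, let $y=Mu$ with $\|y\|_\infty\le1$, and let $G=\sum_{j<d}u_j\Phi_j=\sum_{l<d}\nu_ly_lI_l$. By \eqref{eq:B1}, $|I_l(z)|\le e^{|z|}$. By (a), $G/\Phi_0$ is therefore analytic and bounded by $2de^{3s}$ on $\{|z|\le s\}$. Near the origin,
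$$G(z)/\Phi_0(z)=\sum_{j<m}u_j(z/s)^j+O(z^m).$$
Cauchy's estimate gives $|u_j|\le2de^{3s}$ for $j<m$. For $m\le l<d$ we have $u_l=2y_l-2\sum_{j<m}M_{lj}u_j$. Hence $\|M^{-1}\|\le e^{Cs}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:llt}]
For $|x|\le1/(4K)$, Taylor's formula gives
$$\log\E e^{ix\eta_k}=-\tfrac12x^2\,\E\eta_k^2+O(|x|^3\E\eta_k^2).$$
Let $\hat\psi$ be the characteristic function of $\psi$, and let $c$ be a small constant. For $|t|\le cn^{2/5}$, summing over $k$ gives
$$\log\hat\psi(t)=-\tfrac12\langle t,\Gamma t\rangle-\tfrac12n^{-1/2}|t|^2+O(n^{-2/5}|t|^3),$$
and the error term has modulus at most $|t|^2/16$. In this range,
$$\big|\hat\psi(t)-e^{-\langle t,\Gamma t\rangle/2}\big|\ll n^{-2/5}(|t|^2+|t|^3)e^{-|t|^2/16},$$
and the right-hand side has integral at most $C^{D'}n^{-2/5}$. For $|t|>cn^{2/5}$, both characteristic functions are bounded by $\exp(-n^{-1/2}|t|^2/2)$. The integral of this bound over that range is at most
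$$\exp(-c^2n^{3/10}/4)\,(4\pi\sqrt n)^{D'/2}\le1/n.$$
Fourier inversion completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:max}}\label{sec:max}

Let $R_n=\frac{4\sqrt2}e\sqrt{\log n}$, so that $e^2R_n^2/32=\log n$. Let $C_2$ be a large constant.

\subsection{Upper bound}
Take $R=R_n+C_2\log\log n$, and apply \eqref{eq:upper} at the $n$-th roots of unity. At those with $\beta=2$, the bound is at most $n^{-1}e^{-R}$ if $C_2$ is large enough. There are $O(R^2)$ others, and at each of them the bound is at most $e^{-cR^2}$. So, outside an event of probability
$$\P(\CE_n^c)+e^{-R}+O(R^2e^{-cR^2})=o(1),$$
we have $r_n\le R$ at all $n$-th roots of unity. Every point of $\T$ is within $\pi/n$ of one of them, so $\max_\T r_n\le R+\pi$.

\subsection{Lower bound}
We use the construction of Section \ref{sec:lower} with $s=(R_n-C_2\log\log n)/2$ and $\lambda=\log s$. These satisfy \eqref{eq:lambda} for large $n$. Let
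$$\Omega=\{\zeta:\zeta^{n+1}=1,\ \Im\zeta\ge1/2\}.$$
Then $|\Omega|\ge n/4$, and every point of $\Omega$ is separated. Take the vectors $\gamma_\zeta$, $\zeta\in\Omega$, to be independent. Let $\Omega'$ be the set of good points of $\Omega$. By \eqref{eq:good} and Markov's inequality, $|\Omega'|\ge n/8$ with probability at least $1-4/\lambda=1-o(1)$.

We condition on a realization of $\CF$ with this property, and write $\P'$ and $\E'$ for conditional probability and expectation. All estimates below are uniform in the realization. Let $N=\sum_{\zeta\in\Omega'}\one_{\CA_\zeta}$. By \eqref{eq:PA} and \eqref{eq:S}, if $C_2$ is large enough,
\begin{equation}\label{eq:first}
\E'N\ge\frac n8\exp\Big(-\frac{e^2}8s^2-Cs\log s\Big)\ge e^s.
\end{equation}

To bound the second moment, set
$$\kappa_{jl}(\omega)=\frac1n\sum_{k=0}^n\sigma_k^2a_k^2T_j(t_k)T_l(t_k)\omega^k.$$
By Parseval's identity, $\sum_{\omega^{n+1}=1}|\kappa_{jl}(\omega)|^2\le4K^4$. The conditional covariance of the real or imaginary part of $Y_j(\zeta)$ with the real or imaginary part of $Y_l(\zeta')$ has modulus at most $|\kappa_{jl}(\zeta\zeta')|+|\kappa_{jl}(\zeta\overline{\zeta'})|$. Let $\Delta_{\zeta,\zeta'}$ be the conditional cross-covariance matrix of $X_\zeta$ and $X_{\zeta'}$. Since $\|\Lambda_\zeta^{-1/2}\|\le s^C$ on $\Omega$, we obtain
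$$\sum_{\zeta'\in\Omega}\|\Delta_{\zeta,\zeta'}\|^2\le s^C\qquad\text{for each }\zeta\in\Omega.$$
Call a pair $(\zeta,\zeta')$ of points of $\Omega'$ \emph{exceptional} if $\zeta=\zeta'$ or $\|\Delta_{\zeta,\zeta'}\|>s^{-2}$. Each $\zeta$ belongs to at most $s^C$ exceptional pairs. These pairs therefore contribute at most $s^C\E'N$ to $\E'N^2$.

For any other pair, the conditional covariance $\Gamma$ of $(X_\zeta,X_{\zeta'})$ differs from $\Gamma_\zeta\oplus\Gamma_{\zeta'}$ by at most $s^{-2}$ in norm. The inverses of these two matrices differ by $O(s^{-2})$, and the logarithms of their determinants differ by $O(1/s)$. For $|x|,|x'|\le1$ we have $|x-\mathbf b_\zeta|^2+|x'-\mathbf b_{\zeta'}|^2\ll\lambda s$, and hence
$$\varphi_\Gamma(x-\mathbf b_\zeta,x'-\mathbf b_{\zeta'})=(1+O(\lambda/s))\,\varphi_{\Gamma_\zeta}(x-\mathbf b_\zeta)\,\varphi_{\Gamma_{\zeta'}}(x'-\mathbf b_{\zeta'}).$$
By \eqref{eq:density}, this density is at least $n^{-o(1)}$, while the error in Lemma \ref{lm:llt} with $D'=2D$ is at most $n^{-2/5+o(1)}$. Integrating over $\CQ_\zeta\times\CQ_{\zeta'}$ and using \eqref{eq:PA}, we get
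$$\P'(\CA_\zeta\cap\CA_{\zeta'})=(1+o(1))\,\P'(\CA_\zeta)\,\P'(\CA_{\zeta'}).$$
Together with \eqref{eq:first}, this gives
$$\E'N^2\le(1+o(1))(\E'N)^2+s^C\E'N=(1+o(1))(\E'N)^2.$$
By the Cauchy--Schwarz inequality, $\P'(N>0)=1-o(1)$.

By \eqref{eq:bad}, the conditional probability that $\CB_\zeta$ occurs for some $\zeta\in\Omega$ is at most $ne^{-s^3}=o(1)$. So by \eqref{eq:force}, with probability $1-o(1)$ the event $\CH_\zeta$ occurs for some $\zeta\in\Omega$. At this point, \eqref{eq:convert} gives $r_n(\zeta)>R_n-C_2\log\log n-1$. This completes the proof of Theorem \ref{thm:max}. \qed

\section{Proof of Proposition \ref{prop:small}}

We may assume that $n$ is large and, by monotonicity in $r$, that $r\ge n^{-3/8}$. If $r_n(\zeta)\le r$, then $g_\zeta$ has a zero in $\{|z|\le r\}$. In that case \eqref{eq:mu} gives
$$|g_\zeta(0)|\le r\max_{|z|\le1}|g_\zeta'(z)|\le r\,\Xi,\qquad\text{where }\Xi=\sum_{j\ge1}\frac{|\mu_j|}{(j-1)!}.$$
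Since $\E|\mu_j|^2\le2$, we have $\E\,\Xi^2\le2e^2$, so $\P(\Xi>r^{-1/3})\ll r^{2/3}$.

It remains to bound $\P(|W|\le1)$ for $W=r^{-2/3}g_\zeta(0)\in\R^2$. The coefficient of each $\xi_k$ in $W$ has modulus at most $n^{-1/4}$. By \eqref{eq:weights},
$$\det\big(\Id+\tfrac12\Cov W\big)\ge\tfrac12\E|W|^2=\frac{r^{-4/3}}{2n}\sum_ka_k^2\ge cr^{-4/3}.$$
Lemma \ref{lm:ball} now gives $\P(|W|\le1)\ll r^{2/3}$, as required. \qed

\end{document}
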